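# On the Polynomial-Time Learnability of Laplacian and General Location Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting a location mixture with many components is a non-convex problem, and the Expectation-Maximization (EM) algorithm can fail on it. Polynomial-time density estimation without a separation assumption was recently obtained for Gaussian components. We show that it does not depend on the Gaussian shape. We first consider Laplacian mixtures on the line and prove that population EM with learned weights converges globally for any number of components. Our main result concerns mixtures of $K$ translates of a product density in $\mathbb{R}^d$. The noise density needs only a fractional moment and slightly more than finite Fisher information, so it may be Laplacian, logistic or Cauchy. We give a modified EM algorithm that learns every such mixture to total variation error $\varepsilon$ with $\mathrm{poly}(K,d,1/\varepsilon)$ samples and operations. Nothing is assumed about the means or the weights. For equal weights, the algorithm also attains the maximal population log-likelihood up to $\varepsilon$.

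## 1. Introduction

Mixture models describe data drawn from several unlabeled sources, and they are usually fitted by EM [1]. Whether they can be learned efficiently when the dimension $d$ and the number of components $K$ are both large has been a central question since [2]. For Gaussian components with identity covariance, [3] estimates the density in quasi-polynomial time, and [4] clusters in polynomial time at nearly optimal separation. The density is estimated in polynomial time in [5] when the means lie in a ball of radius $O(\sqrt{\log K})$, and [6] removes this restriction.

Much less is known for other components. For mixtures of general discrete product distributions, [7] gives an algorithm that is polynomial for fixed $K$, together with evidence that none is polynomial for growing $K$. Polynomial time is possible for binary vectors under bit-flip noise of a fixed rate [8]. It is also possible for spherical noise whose characteristic function decays slowly [9]. Independent Laplacian coordinates lack such decay in high dimension: along the diagonal their characteristic function is $(1+t^2/d)^{-d}$, which tends to $e^{-t^2}$.

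The theory of EM is similarly centered on Gaussians. EM converges globally for two balanced Gaussians [10, 11] and can be trapped with three [12]. Global convergence returns for well-separated Gaussians under over-parameterization [13], and for Gaussians on the line when the weights are learned [14]. Barazandeh and Razaviyayn [15] prove global convergence for two symmetric Laplacians on the line, and [16] extends this to two log-concave components. For $K\ge3$, [15] proposes combining the likelihood with moment information and supports the proposal by experiments.

This paper treats every $K$. We first show that EM converges globally for Laplacian mixtures on the line (Theorem 1). Our main result (Theorem 2) is that moments and likelihood together learn location mixtures in $\mathrm{poly}(K,d,1/\varepsilon)$ time for every regular noise density. The Gaussian case is due to [6]. We know of no earlier polynomial bound for any other density in this class.

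The proof rests on two observations. First, whatever the noise, one sample can be turned into two independent views of the low-frequency features of its mean. Second, the part of a component that these views miss is sparse, and the views reveal where it is located.

## 2. Problem Formulation

We observe independent samples from

$$p(\mathbf x)=\sum_{j=1}^K w_j\prod_{a=1}^d f(x_a-\mu_{ja}).\tag{1}$$

The density $f$ and the number $K$ are known, while the weights $w_j$ and the means $\boldsymbol\mu_j$ are not. The population log-likelihood $\mathbb E_p\log q$ of a density $q$ falls short of its maximum by $\mathrm{KL}(p\|q)$. We also use $\mathrm{TV}(p,q)=\frac12\int|p-q|$. Without separation, estimating the means can require exponentially many samples [17], so the target of Section 4 is the density.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm. Let $\varphi=\sqrt f$ and $\varphi_u=\varphi(\cdot-u)$. We call $f$ **regular** if $\varphi$ is locally absolutely continuous and, for some $\alpha\in(0,1]$ and $\Gamma\ge1$,

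$$\int|x|^\alpha f\le\Gamma,\qquad\|\varphi'\|\le\Gamma,\qquad\|\varphi_u'-\varphi'\|\le\Gamma|u|^\alpha\quad\forall u.\tag{2}$$

The second condition says that the Fisher information is finite. The third holds for every $\alpha\le1/2$ if $\varphi'$ also has bounded variation. Thus the Laplacian, Gaussian, logistic, Gumbel and Student densities are regular, including the Cauchy density. The characteristic function $\hat f$ may have zeros.

Running time counts exact real operations, including elementary functions, symmetric eigendecompositions and random draws. We assume access to $\varphi$, $\varphi'$, $\hat f$, and one-dimensional integrals of products of two translates of $\varphi$ or $\varphi'$. For Laplacian noise all of these are elementary.

## 3. EM for the case of $d=1$

Let $f(x)=\frac12e^{-|x|}$, and let the true means be distinct with positive weights. We fit $q=\sum_{i=1}^n\pi_if(\cdot-\theta_i)$. Put $r=p/q$. Let $W(\theta)$ be the total mass of $f(x-\theta)r(x)\,dx$, and let $M(\theta)$ be its median. The M-step has a unique maximizer, and population EM is

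$$\pi_i\leftarrow\pi_iW(\theta_i),\qquad\theta_i\leftarrow M(\theta_i).\tag{3}$$

This is the exact EM update, whereas [15, 16] use a weighted mean. We first describe its fixed points by counting sign changes, in the spirit of [18].

**Lemma 1.** *Let $q\ne p$ be a fixed point of (3) whose mixing measure has atoms $t_1<\dots<t_m$. Then each of the $m+1$ open intervals cut out by the atoms contains a true mean, so $m<K$. Moreover, $r(t_i)<1$, $r(\pm\infty)>1$, and $W>1$ away from the atoms.*

*Proof.* The fixed point equations say that

$$\int_{-\infty}^{t_i}e^x(r-1)\,dx=\int_{t_i}^\infty e^{-x}(r-1)\,dx=0.$$

With $y=e^{2x}$ we have $e^xf(x-u)=\frac12\min(ye^{-u},e^u)$. Between consecutive atoms, $e^x(p-q)$ is therefore concave in $y$, and it is affine exactly when the interval contains no true mean. It is orthogonal to $1$ and $y$ under the measure $e^{-2x}dx/q$. So it vanishes if it is affine. Otherwise it changes sign twice, with pattern $-,+,-$, and is negative at both ends.

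On $(-\infty,t_1)$, the ratio $r$ is constant up to the first true mean and strictly decreasing afterwards. Hence $r\equiv1$ there if the interval contains no true mean, and $r(-\infty)>1>r(t_1)$ otherwise. The last interval is symmetric. If $r\equiv1$ on one interval, continuity forces the same on its neighbors, and then $q=p$. This proves every claim except the last.

The function $u=W-1$ satisfies $u''=u+1-r$, with $u=u'=0$ at each atom $t$. Hence $u(\theta)=\int_t^\theta\sinh(\theta-x)(1-r(x))\,dx$. This is positive on the stretches next to $t$ where $r<1$, including their far ends. Also $u(\pm\infty)=r(\pm\infty)-1>0$. On the remaining stretches $u''<u$, which rules out a nonpositive interior minimum. ∎

**Theorem 1.** *Let $n\ge K$. From any positive weights and distinct means, the iterates (3) satisfy $\mathrm{KL}(p\|q)\to0$, and their mixing measures converge weakly to the true one.*

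*Proof.* The constants $c,C>0$ below do not depend on the iteration.

*Uniform bounds.* After one step, $\pi_i/2$ is at most the mass of $p$ on either side of $\theta_i$, so $\pi_ie^{|\theta_i|}\le C$. Since some $\pi_i\ge1/n$, both $p$ and $q$ are comparable to $e^{-|x|}$. Thus $c\le r\le C$ and $|M(\theta)-\theta|\le C$. Split $W(\theta)=W_-+W_+$ into the masses to the left and right of $\theta$. Differentiating the median equation gives

$$M'(\theta)=\frac{\min(W_-,W_+)}{f(M(\theta)-\theta)\,r(M(\theta))}\ge c.\tag{4}$$

So the order $\theta_1<\dots<\theta_n$ is preserved.

*Limit points.* Call a subsequence convergent if all $\pi_i$ and $\pi_ie^{|\theta_i|}$ converge and all $\theta_i$ converge in $[-\infty,\infty]$. Escaping means have vanishing weight, so there is a limit mixture $\bar q$. The functions $r,W,M,M'$ converge locally uniformly to those of $\bar q$. The divergence $\int p\log r$ is nonincreasing and passes to such limits. Hence an EM step does not improve $\bar q$, and $\bar q$ is a fixed point.

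If some $\bar q$ equals $p$, the theorem follows from monotonicity and the fact that $\hat f$ has no zeros. Suppose none does. Let $b=\max_j|\mu_j|$. By Lemma 1, the limit mixing measures form a compact set of measures on $[-b,b]$. Thus $\log\bar r(\pm\infty)\ge2\kappa$ for all of them, for some $\kappa>0$.

*Distant means.* On $[b,\infty)$, the function $1/r$ is a fixed multiple of $e^xq$, so $r$ is nonincreasing. If $\theta_i\ge b+2$, component $i$ alone makes $r$ drop by at least $c\pi_ie^{\theta_i}$ on $[\theta_i-1,\theta_i]$. Since $W_--W_+=\frac12\int_0^\infty e^{-u}[r(\theta_i-u)-r(\theta_i+u)]\,du$, we obtain

$$\theta_i-M(\theta_i)\ge c\pi_ie^{\theta_i}-Ce^{-\theta_i}.\tag{5}$$

A symmetric bound holds on the left.

*Two potentials.* Consider the nonpositive quantities

$$V_1=\sum_i\big[\log\pi_i-C_1(|\theta_i|-C_2)_+\big],\qquad V_2=\sum_{i<n}\log\min(1,\theta_{i+1}-\theta_i),$$

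and their one-step increments $\Delta V_1,\Delta V_2$ along a convergent subsequence.

Suppose some means tend to $+\infty$, and let $v$ be the limit of $\sum\pi_ie^{\theta_i}$ over them. Each has $\log W(\theta_i)\ge\log r(\infty)-o(1)\ge2\kappa-Cv-o(1)$. By (5), their penalties add at least $C_1cv-o(1)$ to $\Delta V_1$. For large $C_1$, their total contribution therefore has a positive lower limit. The same holds at $-\infty$.

A mean with a finite limit $\theta$ contributes $\log\bar W(\theta)$ if $|\theta|\le C_2-C$. Otherwise it contributes at least $\kappa-C_1Ce^{-|\theta|}>0$, once $C_2$ is large. By Lemma 1, $\liminf\Delta V_1\ge0$, with strict inequality unless every mean tends to an atom of $\bar q$.

In that remaining case, two adjacent means tend to the same atom $t$, because $m<n$. By (4), each such pair contributes $-\log\bar r(t)>0$ to $\lim\Delta V_2$. The other pairs contribute zero, so $\lim\Delta V_2>0$.

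Finally, $kV_1+V_2$ is bounded above for each $k$. We can thus pick times tending to infinity, the $k$-th of which has $k\Delta V_1+\Delta V_2\le1/k$ and $\Delta V_1\ge-1/k^2$. Since (4) gives $\Delta V_2\ge-C$, along these times $\Delta V_1\to0$ and $\limsup\Delta V_2\le0$. A convergent subsequence of them gives a contradiction. ∎

## 4. Modified EM for the case of general $d$

Now let $f$ be any regular density, and let $\Phi_j=\bigotimes_a\varphi_{\mu_{ja}}$ be the square root of the $j$-th component. We use moments to find a subspace of $L^2(\mathbb R^d)$ of polynomial dimension that nearly contains every $\Phi_j$ of non-negligible weight. We then run EM over mixtures of squares of functions in that subspace, where the log-likelihood is concave.

From here on, constants and the degrees of all polynomials depend only on $(\alpha,\Gamma)$. Since $|1-\hat f(\omega)|\le2\Gamma|\omega|^\alpha$, we may rescale the data and enlarge $\Gamma$ so that

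$$|\hat f(\omega)|\ge1/2\quad\text{for }|\omega|\le2\pi.\tag{6}$$

**Step 1: Two independent views of one sample.** Let $P$ be the least odd integer with $P\ge4(4d\Gamma)^{1/\alpha}$. Put $\omega_k=2\pi k/P$ for integers $|k|<P/2$. Let $\chi_1,\dots,\chi_P$ be the functions $1$, $\sqrt2\cos\omega_ku$ and $\sqrt2\sin\omega_ku$ with $k>0$. Define $g(u)=P^{-1/2}(\chi_t(u))_{t\le P}$. Then

$$g(u+\nu)\cdot g(u)=D(\nu):=\frac1P\sum_k\cos\omega_k\nu=\frac{\sin\pi\nu}{P\sin(\pi\nu/P)}.$$

In particular, the vectors $g(u+i)$ with integers $|i|<P/2$ form an orthonormal basis of $\mathbb R^P$. Write $\delta(\nu)=\min(1,|\nu|)$.

**Lemma 2.** *If $|\nu|\le P/2$, then $\delta(\nu)\le|g(u+\nu)-g(u)|\le2\delta(\nu)$. There is also an integer $i=i(\nu)$ with $0<|i|<P/2$, $|\nu-i|\le1$ and $|D(\nu-i)|\ge\delta(\nu)/2$.*

*Proof.* The squared distance is $2-2D(\nu)$. For $1\le|\nu|\le P/2$ we have $|D(\nu)|\le1/2$. For $|\nu|\le1$, use $4y^2/\pi^2\le2-2\cos y\le y^2$ on $[-\pi,\pi]$, and note that the average of $\omega_k^2$ is $\pi^2(1-P^{-2})/3\in[\pi^2/4,4]$.

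For the second claim, take a nearest admissible $i$ and use $|D(u)|\ge|\sin\pi u|/|\pi u|$. This bound is at least $2|\nu|/\pi$ when $|\nu|\le1/2$, and at least $2/\pi$ otherwise. ∎

A Gaussian sample splits into two independent ones by adding and subtracting fresh noise; see [19] for related constructions. The next lemma is a substitute that needs only (6).

**Lemma 3.** *There is a randomized map, not depending on $\mu$, that turns $X\sim f(\cdot-\mu)$ into two i.i.d. vectors $Y,Y'\in\mathbb R^P$ with*

$$\mathbb EY=g(\mu),\qquad\mathbb EYY^\top=64I,\qquad|Y\cdot g(u)|\le12\quad\forall u.$$

*Proof.* Let $\mathcal D$ act on trigonometric polynomials with frequencies in $[-2\pi,2\pi]$ by dividing the coefficient at frequency $\omega$ by $\hat f(\omega)$. It preserves real functions, fixes constants, and satisfies $\mathbb E(\mathcal DF)(X)=F(\mu)$.

For $t\le P$ and $\sigma=\pm1$, let $F_{t\sigma}=(1+\sigma\chi_t/8)/(2P)$. These functions sum to one. The coefficients of $4P^2F_{t\sigma}F_{t'\sigma'}-1$ have total modulus at most $2\sqrt2/8+2/64<1/2$. By (6), the numbers $\mathcal D(F_{t\sigma}F_{t'\sigma'})(X)$ are nonnegative, and by linearity they sum to one.

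Draw $(t,\sigma,t',\sigma')$ with these probabilities. Its unconditional law is $F_{t\sigma}(\mu)F_{t'\sigma'}(\mu)$, which is a product. Let $Y$ be $8\sigma\sqrt P$ times the $t$-th standard basis vector, and define $Y'$ likewise. The three properties follow by direct computation. ∎

**Step 2: Compressing the moments.** A *twin source* has a hidden label $j\le k$, drawn with probability $w_j$. It outputs vectors $Y_1,Y_1',\dots,Y_d,Y_d'\in\mathbb R^P$ that are independent given $j$. Given $j$, the vectors $Y_a$ and $Y_a'$ have the same law, with mean $m_{ja}$ and second moment matrix at most $256I$. Applying Lemma 3 to each coordinate of a sample from (1) gives a twin source.

For $v=(v_1,\dots,v_d)$, let

$$e(v)=\bigotimes_{a=1}^d(1,v_a)\in(\mathbb R^{P+1})^{\otimes d},\qquad1\le|e(v)|^2\le e^{|v|^2}.$$

If $0<\lambda\le1/32$, then

$$\mathbb E_j(y_0+\lambda y\cdot Y_a)^2\le y_0^2+2\lambda|y_0||y||m_{ja}|+|y|^2/4\le(1+2\lambda^2|m_{ja}|^2)(y_0^2+|y|^2).$$

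Second moment matrices of independent factors tensorize. So for every tensor $y$,

$$\mathbb E_j\langle y,e(\lambda Y)\rangle^2\le e^{2\lambda^2|m_j|^2}|y|^2.\tag{7}$$

A *sketch* is a matrix $S=S_d$ in tensor-train form [20]: $S_0=1$ and $S_a=Q_a(S_{a-1}\otimes I)$, where each $Q_a$ has at most $k$ rows and these are orthonormal. Then $S_a$ has orthonormal rows, and $Se(v)$ can be computed in polynomial time. The next lemma adapts the successive projections of [4, 5]. Truncating the two views separately preserves low rank, so distant components do no harm.

**Lemma 4.** *Let $\lambda\le1/32$. With $\mathrm{poly}(k,d,e^\Lambda,1/w,1/\eta,1/\beta)$ samples and operations, one can find a sketch such that, with probability at least $1-\beta$,*

$$|(I-S^\top S)e(\lambda m_j)|\le\eta$$

*for every $j$ with $w_j\ge w$ and $\lambda^2|m_j|^2\le\Lambda$.*

*Proof.* Given $S_{a-1}$, take a fresh sample and set

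$$z=(S_{a-1}\otimes I)\bigotimes_{b\le a}(1,\lambda Y_b),\qquad\tilde z=z\,\mathbf 1\{|z|\le B\}.$$

Define $\tilde z'$ from $Y'$ in the same way. By conditional independence,

$$\Sigma:=\mathbb E\,\tilde z\tilde z'^\top=\sum_jw_j(\mathbb E_j\tilde z)(\mathbb E_j\tilde z)^\top,$$

which has rank at most $k$. A symmetrized average $\hat\Sigma$ of $\lceil dB^4/(\beta\xi^2)\rceil$ samples is within $\xi$ of $\Sigma$ in Frobenius norm, except with probability $\beta/d$. Let the rows of $Q_a$ be the top $k$ eigenvectors of $\hat\Sigma$, or all of them if there are fewer. By Weyl's inequality, every unit vector $u$ orthogonal to these rows has $u^\top\Sigma u\le2\xi$.

Let $j$ be as in the statement. By (7), $\mathbb E_j|z|^2\le V:=k(P+1)e^{2\Lambda}$, so $|\mathbb E_jz-\mathbb E_j\tilde z|\le V/B$. Therefore

$$|(I-Q_a^\top Q_a)\mathbb E_jz|\le\eta_0:=V/B+\sqrt{2\xi/w}.$$

Let $\epsilon_a$ be the distance from $\bigotimes_{b\le a}(1,\lambda m_{jb})$ to the row space of $S_a$. The triangle inequality gives $\epsilon_a\le(1+\lambda^2|m_{ja}|^2)^{1/2}\epsilon_{a-1}+\eta_0$. Hence $\epsilon_d\le de^{\Lambda/2}\eta_0$, which is at most $\eta$ for polynomially large $B$ and $1/\xi$. ∎

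**Step 3: Finding centers.** Fix $w\in(0,1/2)$, and call component $j$ *heavy* if $w_j\ge w$. Set

$$L=4\log(24dK^2/w),\qquad\Lambda_0=150^2L,$$

so that $e^{\Lambda_0}$ is polynomial in $Kd/w$. A point $\boldsymbol\theta\in\mathbb R^d$ *serves* $j$ if

$$\max_a|\mu_{ja}-\theta_a|\le P/2\quad\text{and}\quad\sum_a\delta(\mu_{ja}-\theta_a)^2\le\Lambda_0.$$

We find such points by testing differences of samples, as in [4].

**Lemma 5.** *In time $\mathrm{poly}(K,d,1/w)$, one can list $n_0=\lceil(2/w)\log(100K)\rceil$ points such that, with probability at least $0.97$, every heavy component is served by one of them.*

*Proof.* Let $G_j=(g(\mu_{ja}))_{a\le d}$. If $(Y,Y')$ and $(\tilde Y,\tilde Y')$ come from independent samples, then $(Y-\tilde Y,Y'-\tilde Y')$ is a twin source. Its labels are the $K^2$ pairs $(j,j')$, and its means $m=G_j-G_{j'}$ satisfy $|m|^2\le4d$.

Put $w'=w/(Kd)$. For each $\lambda\in\{2^{-6},2^{-7},\dots\}$ with $\lambda^2\ge1/(4d)$, compute a sketch $S^\lambda$ by Lemma 4, with $\Lambda=4L$, weight threshold $w'^2$ and accuracy $e^{-4L}$. There are at most $d$ such values, and we make all sketches succeed with probability $0.99$. Writing $\Delta=Y-\tilde Y$, we *accept* a fresh pair if $|S^\lambda e(\lambda\Delta)|\le e^{L/8}$ for every $\lambda$.

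If $j=j'$, then (7) gives $\mathbb E|S^\lambda e(\lambda\Delta)|^2\le K^2$. The pair is thus rejected with probability at most $dK^2e^{-L/4}$.

Call $(j,j')$ *far* if $w_j,w_{j'}\ge w'$ and $|m|\ge64\sqrt L$. Then some listed $\lambda$ has $L\le|v|^2\le4L$, where $v=\lambda m$. The variables $\xi_a=\lambda v_a\cdot\Delta_a$ are independent and satisfy

$$|\xi_a|\le48\lambda^2\le\tfrac12,\qquad\mathbb E\xi_a=|v_a|^2,\qquad\mathbb E\xi_a^2\le|v_a|^2/16.$$

Let $\hat e=e(v)/|e(v)|$ and $\zeta=\langle\hat e,e(\lambda\Delta)\rangle=\prod_a(1+\xi_a)/|e(v)|$. From $(1+\xi_a)^{-1}\le1-\xi_a+2\xi_a^2$ we get

$$\mathbb E\zeta^{-1}\le e^{|v|^2/2-7|v|^2/8}\le e^{-3L/8}.$$

So $\zeta>2e^{L/8}$, except with probability $2e^{-L/4}$. The part $\rho$ of $\hat e$ orthogonal to the rows of $S^\lambda$ has norm at most $e^{-4L}$. By (7), $|\langle\rho,e(\lambda\Delta)\rangle|\le e^{L/8}$, except with probability $e^{-L/4}$. Since $|S^\lambda e(\lambda\Delta)|\ge\zeta-\langle\rho,e(\lambda\Delta)\rangle$, a far pair is accepted with probability at most $3e^{-L/4}$.

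Now draw $n_0$ anchor samples $X$, each with its view $Y$. Consider pairing an anchor of heavy label $j$ with a fresh sample. Call the anchor *good* if:

- $\max_a|X_a-\mu_{ja}|\le P/4$;
- given the anchor, the pair is accepted with probability at least $w/2$;
- given the anchor, the pair is far and accepted with probability at most $w/d$.

By Markov's inequality, these conditions fail with probabilities at most $1/4$, $1/12$ and $1/8$. So every heavy label has a good anchor with probability at least $1-Ke^{-n_0w/2}\ge0.99$.

For each anchor, let $\hat G$ be the average of the second views $\tilde Y'$ over the accepted partners. Given the partner's label $j'$, the view $\tilde Y'$ is independent of acceptance. So $\hat G$ estimates $\mathbb E[G_{j'}\mid\text{accept}]$. Labels of weight below $w'$ have total mass at most $w/d$. For a good anchor, this conditional mean is therefore within $64\sqrt L+2\sqrt d\cdot4/d$ of $G_j$. By Chebyshev's inequality, polynomially many partners give $|\hat G-G_j|\le64\sqrt L+9$ for all good anchors, with probability $0.99$.

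Let $\theta_a$ minimize $|g(\theta)-\hat G_a|$ over a grid of mesh at most $1/d$ in $[X_a-P/4,X_a+P/4]$. For a good anchor, $|\mu_{ja}-\theta_a|\le P/2$, and Lemma 2 gives

$$\delta(\mu_{ja}-\theta_a)\le2|\hat G_a-g(\mu_{ja})|+2/d.$$

The Euclidean norm of the right side is at most $150\sqrt L$. ∎

**Step 4: Recovering what the views miss.** The views are band-limited and $\varphi_\nu$ need not be. They do determine its first-order term in $\nu$. Put

$$s=-\varphi',\qquad h(\nu)=\frac{D(\nu-1)}{D'(-1)},\qquad\kappa(\nu)=\langle\varphi_\nu,\varphi\rangle\in[0,1].$$

Here $s\perp\varphi$ and $D'(-1)=\pi/(P\sin(\pi/P))\ge1$. Lemma 2 and the bound $|D''|\le\pi^2$ give $|h(\nu)|\le2\delta(\nu)$ and $|h(\nu)-\nu|\le C\nu^2$.

For each integer $i$, list the nonzero dyadic points $u_1,u_2,\dots$ of $[i-1,i+1]$ from coarse to fine. The functions $\varphi,s,\varphi_{u_1},\varphi_{u_2},\dots$ are linearly independent, as their Fourier transforms show. Let Gram–Schmidt turn them into $\varphi,b_{i,1},b_{i,2},\dots$.

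**Lemma 6.** *Let $\gamma=\alpha/4$ and $|\nu|\le P/2$. Then*

$$\varphi_\nu=\kappa(\nu)\big(\varphi+h(\nu)s\big)+\sum_{k\ge1}r_k(\nu)\,b_{i(\nu),k},\qquad\sum_kk^\gamma r_k(\nu)^2\le C\delta(\nu)^{2+\gamma}.$$

*Proof.* The remainder $r=\varphi_\nu-\kappa(\varphi+hs)$ is orthogonal to $\varphi$. By (2), $\|\varphi_\nu-\varphi-\nu s\|\le\Gamma|\nu|^{1+\alpha}$ and $1-\kappa\le\Gamma^2\nu^2/2$. Hence $\|r\|\le C\delta^{1+\alpha}$.

For $k\ge3$, the span of $\varphi,b_{i,1},\dots,b_{i,k-1}$ contains $s$ and some $\varphi_u$ with $|u-\nu|\le C/k$. So $r$ is within $C/k$ of this span. The expansion therefore converges, and

$$\sum_{k\ge2^l}r_k^2\le C\min(\delta^{2+2\alpha},4^{-l})\le C\delta^{(2+2\alpha)(1-\gamma)}4^{-l\gamma}\le C\delta^{2+\gamma}4^{-l\gamma}.$$

Multiply by $2^{(l+1)\gamma}$ and sum over $l\ge0$. ∎

Because the exponent $2+\gamma$ exceeds $2$, only polynomially many products of remainders matter. The next lemma finds them.

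**Lemma 7.** *Given $\boldsymbol\theta$, one can construct in time $\mathrm{poly}(K,d,1/w,1/\eta,1/\beta)$ a spanning set of a subspace $U_{\boldsymbol\theta}\subset L^2(\mathbb R^d)$ with the following property. With probability at least $1-\beta$, every heavy $j$ served by $\boldsymbol\theta$ has $\mathrm{dist}(\Phi_j,U_{\boldsymbol\theta})\le\eta$. Values and inner products of the spanning functions, also for different centers, can be computed in polynomial time.*

*Proof.* Translate the data so that $\boldsymbol\theta=0$. Fix such a $j$ and write $\nu_a=\mu_{ja}$. Let $\delta_a,i_a,h_a,\kappa_a,r_{a,k}$ be the quantities above at $\nu_a$. The construction will not depend on $j$.

*Few terms suffice.* Multiplying out Lemma 6 gives

$$\Phi_j=\sum_{T\subset[d]}\ \sum_{\mathbf k\in\mathbb N^T}\Big(\prod_{a\in T}r_{a,k_a}\prod_{a\notin T}\kappa_a\Big)\Psi_{T,\mathbf k},\qquad\Psi_{T,\mathbf k}=\bigotimes_{a\in T}b_{i_a,k_a}\otimes\bigotimes_{a\notin T}(\varphi+h_as).\tag{8}$$

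Every coefficient has modulus at most $\prod_a(1+C\delta_a^2)\le e^{C\Lambda_0}$. Terms with $\delta_a=0$ for some $a\in T$ vanish. Give each other term the *cost* $\prod_{a\in T}2k_a/\delta_a$, and discard the terms of cost above $M$. Truncations of this kind are familiar from sparse tensor approximation [21].

To bound the discarded part, expand it further according to the set $T'\subset[d]\setminus T$ of positions that carry $s$. Terms with different unions $T\cup T'$ are orthogonal, since $s$ and all $b_{i,k}$ are orthogonal to $\varphi$. Each union arises from $2^{|T\cup T'|}$ pairs. For a fixed pair, terms with different $\mathbf k$ are orthogonal. Apply Cauchy–Schwarz within each union, and bound the indicator of $\{\text{cost}>M\}$ by $(\text{cost}/M)^\gamma$. The squared norm of the discarded part is then at most

$$M^{-\gamma}\prod_{a:\,\delta_a>0}\Big(1+2h_a^2\|s\|^2+2\sum_k(2k/\delta_a)^\gamma r_{a,k}^2\Big)\le M^{-\gamma}\prod_a(1+C\delta_a^2)\le M^{-\gamma}e^{C\Lambda_0}.$$

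Fix a polynomially large $M$ that makes this at most $\eta^2/4$. Every retained term satisfies

$$|T|\le\log_2M,\qquad\prod_{a\in T}k_a\le M,\qquad\prod_{a\in T}\delta_a\ge1/M.\tag{9}$$

*The sketch locates these terms.* Use the twin source $(Y_a-g(0),Y_a'-g(0))_a$, written in the basis $(g(i))_{|i|<P/2}$. For $i\ne0$, coordinate $i$ of its mean $m_{ja}$ is $D(\nu_a-i)$. Let $\lambda=1/32$ and $E=e(\lambda m_j)$. By Lemma 2, $\lambda^2|m_j|^2\le\Lambda_0$. Lemma 4 gives a sketch with $|E-S^\top SE|\le\eta'$, where $\eta'\le M^{-7}/2$ is chosen below.

The entries of $E$, and the columns of $S$, are indexed by *patterns* $(T,\mathbf i)$. A pattern selects coordinate $i_a$ at each $a\in T$ and the leading coordinate elsewhere. By Lemma 2 and (9), the entry of $E$ at the pattern of a retained term has modulus at least $\prod_{a\in T}\delta_a/64\ge M^{-7}$. Since $|SE|\le e^{\Lambda_0}$, the corresponding column of $S$ has norm at least

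$$\tau=M^{-7}e^{-\Lambda_0}/2.$$

All such columns can be listed by a prefix search, as in [22]. A prefix of length $a$ indexes a column of $S_a$, and extending the prefix cannot increase the norm of that column. The squared column norms of $S_a$ sum to at most $K$. So at most $K/\tau^2$ prefixes survive at each level.

Call $(T,\mathbf i,\mathbf k)$ a *candidate* if its pattern is listed and the first two bounds in (9) hold. For each pattern, the number of such $\mathbf k$ is at most $\sum_{\mathbf k}(M/\prod k_a)^2\le M^3$. Thus there are at most $J=KM^3/\tau^2$ candidates, and every retained term is among them.

*The sketch supplies the first-order factors.* For a candidate, define $\mathcal B=\bigotimes_a\mathcal B_a$ by

$$\mathcal B_a(y_*,y)=\begin{cases}y_*\,b_{i_a,k_a},&a\in T,\\ y_*\,\varphi+y_1\,s/(\lambda D'(-1)),&a\notin T.\end{cases}$$

Here $y_*$ is the leading coordinate, and $y_1$ is the coordinate with $i=1$. For a retained term, $\mathcal BE=\Psi_{T,\mathbf k}$.

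With $H=32\Gamma$, we have $\|\mathcal B_a(y_*,y)\|^2\le y_*^2+H^2|y|^2$. So $\mathcal B$ is a contraction composed with the map that multiplies a pattern with $l$ non-leading positions by $H^l$. Let $\Pi$ be the projection onto patterns with at most $\ell$ such positions. Then $\mathcal B\Pi$ has norm at most $H^\ell$, and

$$\|\mathcal B(I-\Pi)E\|^2\le2^{-\ell}\prod_a(1+2H^2\lambda^2|m_{ja}|^2)\le2^{-\ell}e^{2H^2\Lambda_0}.$$

Consequently,

$$\|\Psi_{T,\mathbf k}-\mathcal B\Pi S^\top SE\|\le2^{-\ell/2}e^{H^2\Lambda_0}+H^\ell\eta'.\tag{10}$$

The numbers $M$ and $J$ do not depend on $\ell$ or $\eta'$. Choose first $\ell=O(\log(Kd/(w\eta)))$, and then an inverse polynomial $\eta'$, so that (10) is at most $\eta e^{-C\Lambda_0}/(2J)$. Let $U_{\boldsymbol\theta}$ be spanned by the columns of $\mathcal B\Pi S^\top$ over all candidates. Its dimension is at most $KJ$. Summing (10) over the retained terms of (8) gives $\mathrm{dist}(\Phi_j,U_{\boldsymbol\theta})\le\eta$.

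*Computation.* An entry of $S$ is a product of slices of the $Q_a$, and $\Pi$ is implemented by a counter with $\ell+1$ states. Each spanning function is therefore a matrix product $F_1(x_1)\cdots F_d(x_d)$ of width at most $K(\ell+1)$. The matrix entries are explicit combinations of polynomially many translates of $\varphi$ and $\varphi'$. The inner product of two such functions is the matrix product $\prod_a\int F_a\otimes\tilde F_a$. ∎

**Step 5: EM in the subspace.** Let $\psi=(\psi_1,\dots,\psi_N)^\top$ be an orthonormal basis of the sum of the spaces $U_{\boldsymbol\theta}$. For each positive semidefinite $A$ of trace one, $q_A=\psi^\top A\psi$ is a probability density. Models of this form appear in [23], and they are applied to Gaussian mixtures in [24]. Define

$$O(\mathbf x)=(1-\eta)\frac{\psi\psi^\top}{|\psi|^2}+\frac\eta NI,\qquad\ell_A(\mathbf x)=\log\operatorname{tr}(O(\mathbf x)A),$$

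with $O=I/N$ where $\psi=0$. Then $\log(\eta/N)\le\ell_A\le0$. The matrix $A^\eta=(1-\eta)A+\eta I/N$ satisfies $q_{A^\eta}=|\psi|^2e^{\ell_A}$.

We maximize the likelihood by the matrix form of the EM update for mixing weights, due to Lin, Cheng and Li [25]:

$$A_1=\frac IN,\qquad A_{t+1}\propto\exp\Big(\log A_t+\log\Big[\frac1n\sum_{i=1}^n\frac{O_i}{\operatorname{tr}(O_iA_t)}\Big]\Big),\tag{11}$$

where each iterate is normalized to trace one. Theorem 1 of [25] applies to any positive semidefinite $O_1,\dots,O_n$ with trivial common kernel. It states that the average of the first $t$ iterates maximizes $\frac1n\sum_i\log\operatorname{tr}(O_iA)$, over positive semidefinite $A$ of trace one, up to an error $(\log N)/t$.

> **Algorithm 1: Subspace EM**
>
> **Input:** $K$, $\varepsilon$, samples from $p$. **Output:** a density $\hat q$.
>
> 1. Set $\eta=c(\varepsilon/(Kd))^3$ and $w=\eta/K$.
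> 2. List $n_0$ centers by Lemma 5.
> 3. Build $U_{\boldsymbol\theta}$ for each center by Lemma 7, with $\beta=1/(100n_0)$. Orthonormalize to obtain $\psi$.
> 4. Draw $n=\lceil CN^2/\eta^4\rceil$ fresh samples, and set $O_i=O(\mathbf x_i)$.
> 5. Let $\bar A$ be the average of the first $\lceil2\log(2N)/\eta\rceil$ iterates of (11).
> 6. Return $\hat q=q_{\bar A^\eta}$.

**Theorem 2.** *Let $f$ be regular and $\varepsilon\in(0,1)$. For every $K$, $d$ and every mixture (1), the following statements hold.*

*(a) Algorithm 1 uses $\mathrm{poly}(K,d,1/\varepsilon)$ samples and operations, and $\mathrm{TV}(p,\hat q)\le\varepsilon$ with probability at least $0.9$. The density $\hat q$ and its marginal densities can be evaluated in polynomial time.*

*(b) If all weights are at least a known $w_{\min}$, then $\mathrm{poly}(K,d,1/w_{\min},1/\varepsilon)$ samples and operations give a density $\tilde q$ with $\mathrm{KL}(p\|\tilde q)\le\varepsilon$, with probability at least $0.9$.*

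For the equally weighted Laplacian and Gaussian models of [15], part (b) reaches the optimal population likelihood up to $\varepsilon$, for any number of components.

*Proof.* (a) Lemmas 5 and 7 give the running time and the bound $N\le(Kd/\eta)^C$. Marginals are computed by the same matrix products as inner products.

With probability at least $0.96$, every heavy $\Phi_j$ is within $\eta$ of the span of $\psi$. Normalizing its projection gives a unit vector $u_j$ with $\|u_j\cdot\psi-\Phi_j\|\le2\eta$. By Cauchy–Schwarz, $\mathrm{TV}((u_j\cdot\psi)^2,\Phi_j^2)\le2\eta$. Choose arbitrary unit vectors for the other components, whose total weight is at most $\eta$. Then $A_*=\sum_jw_ju_ju_j^\top$ and $q_*=q_{A_*}$ satisfy $\mathrm{TV}(p,q_*)\le3\eta$.

The matrices $O$ and $A$ have Frobenius norm at most one, and the logarithm is $(N/\eta)$-Lipschitz on $[\eta/N,1]$. Symmetrization and the contraction principle give

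$$\mathbb E\sup_A\Big|\frac1n\sum_i\ell_A(\mathbf x_i)-\mathbb E_p\ell_A\Big|\le\frac{CN}{\eta\sqrt n}.$$

Together with the guarantee for (11), this yields $\mathbb E_p[\ell_{A_*}-\ell_{\bar A}]\le\eta$ with probability $0.99$. Replacing $p$ by $q_*$ changes this expectation by at most $6\eta\log(N/\eta)$. Since $q_{A_*^\eta}\ge(1-\eta)q_*$,

$$\mathrm{KL}(q_*\|\hat q)=\mathbb E_{q_*}\log\frac{q_*}{q_{A_*^\eta}}+\mathbb E_{q_*}[\ell_{A_*}-\ell_{\bar A}]\le3\eta+6\eta\log\frac N\eta.$$

By Pinsker's inequality, $\mathrm{TV}(p,\hat q)\le C\sqrt{\eta\log(Kd/\eta)}$. This is at most $\varepsilon$ when $c$ is small.

(b) Run Algorithm 1 with accuracy $\varepsilon'=c(\varepsilon w_{\min}/(Kd))^4$. Every component is then heavy, and hence served on the event used in (a). Define

$$\tilde q(\mathbf x)=(1-\varepsilon')\hat q(\mathbf x)+\frac{\varepsilon'}{n_0}\sum_{\boldsymbol\theta}\prod_a\frac1{2(1+|x_a-\theta_a|)^2},$$

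so that $\mathrm{TV}(p,\tilde q)\le2\varepsilon'$. Since $f\le\|\varphi\|\|\varphi'\|\le\Gamma$, every listed center satisfies

$$\log(p/\tilde q)\le\log(n_0/\varepsilon')+d\log(2\Gamma)+2\sum_a\log(1+|x_a-\theta_a|).$$

Under component $j$, use a center that serves it. By (2), the $L^2(p)$ norm of $\log_+(p/\tilde q)$ is at most $Cd\log(Kd/\varepsilon')$. On $\{p>\tilde q\}$, write $p=(p-\tilde q)+\tilde q$. Apply Cauchy–Schwarz to the first part and $\tilde q\log(p/\tilde q)\le p-\tilde q$ to the second. This gives

$$\mathrm{KL}(p\|\tilde q)\le Cd\sqrt{\varepsilon'}\log(Kd/\varepsilon')+2\varepsilon'\le\varepsilon.\qquad∎$$

**Remark:** Theorem 2 also covers scale mixtures. For a mixture of centered Gaussians with arbitrary positive diagonal covariances, the vector $(\log|X_a|)_a$ follows (1) with the regular density $f(x)\propto\exp(x-e^{2x}/2)$. The signs are independent fair coins. Such mixtures are therefore learnable in polynomial time. Taking logarithms likewise handles mixtures of products of exponential, gamma or Weibull laws with a fixed known shape and arbitrary scales.

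## 5. Conclusion

Population EM was shown to converge globally for all finite Laplacian mixtures on the line. In arbitrary dimension, moment information followed by a matrix EM iteration learns every location mixture with independent regular noise in polynomial time, with no separation and no bound on the means.

The output of this algorithm is an explicit density, but in general it is not a mixture of the form (1). The degree of the polynomial is large and depends on $f$, and we make no claim of practical efficiency. Unknown noise densities, and densities with jumps such as the uniform, are not covered.
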